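# Logarithmic Regret for Multi-Warehouse Multi-Store Systems with Lead Times and Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warehouses with nonreplenishable stock supply $N$ stores over $T$ periods. Shipments take time to arrive, unmet demand is lost, and only sales are observed. Logarithmic regret was recently obtained for one warehouse with instantaneous delivery, where a single stock level controls each store. With a lead time, the optimal order depends on the whole pipeline and has no closed form. We give a learning policy whose regret against the exact dynamic program is $O(N\log T)$ when demand densities are bounded above and below. The bound holds for every network and every stock vector, needs no nondegeneracy condition, and does not depend on the number of warehouses. For each fixed lead time, a lower bound shows that this order is optimal. The proof shows that the optimal lost-sales policy mixes geometrically, loses only a second-order amount under a wrong demand model, and generates enough censored data to correct that model.

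## 1. Introduction

A retailer that buys a season's stock in advance must ration it across stores and over time (Jackson 1988). For a new product it must also learn demand from sales, which stockouts censor. Bekci et al. (2023) obtained square-root regret for one warehouse, and Miao et al. (2023) obtained $\widetilde O(NM^{3.5}\sqrt T)$ for $M$ warehouses. Lyu (2026) reduced the one-warehouse bound to $O(\log T)$.

Lyu's analysis rests on instantaneous delivery. Once stock is priced, each store is then a newsvendor. One threshold controls it, its cost is an explicit strongly convex function of expected sales, and every period yields a stochastic gradient.

A positive lead time removes all three properties. Each store becomes the classical lost-sales system, in which base-stock policies are generally suboptimal and the optimal order is a function of all outstanding shipments. Even for one store with unlimited supply, the learning guarantees known to us are of square-root order or worse and compare with a restricted class of policies. Censoring also becomes harder to handle, because the optimal rule depends on the demand law at stock levels that it rarely reaches.

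We show that neither lead times nor multiple warehouses change the order of regret, even against the fully optimal policy.

### 1.1 Contributions

1. **Optimal regret with lead times.** Our policy, Reserve-and-Pace (RP), has regret $O(N\log T)$ against the exact dynamic program (Theorem 4.1). This order cannot be improved, even if demand is fully observed (Theorem 4.2). With one store and ample stock, we obtain $\Theta(\log T)$ regret against the optimal policy of the classical lost-sales model.

2. **Second-order theory of the optimal lost-sales rule.** Its long-run sales rate is a bi-Lipschitz function of the margin (Proposition 2.2). It forgets its initial state geometrically fast (Lemma A.3). Its loss under a wrong demand model is quadratic in the model error (Lemma 4.4).

3. **Self-coverage under censoring.** After a logarithmic pilot, no further exploration is needed. Running a rule for $n$ periods estimates demand to accuracy $n^{-1/2}$ in the norm that governs its loss, however thin the upper tail of its stock distribution is (Lemma 4.5).

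### 1.2 Related Literature

**Finite-stock control and learning.** For known demand, Miao et al. (2022) give Lagrangian policies with sublinear loss and also treat lead times. Chao et al. (2025) make such policies adaptive. Our starting point is Lyu (2026). We take from that paper the expected-sales viewpoint, the threshold cap $\bar X$, the idea of shrinking the cap with the available stock, and faster adjustment at both ends of the horizon. We replace its dual-price recursion by a gradual reservation of stock. Growing batches of gradient steps appear in Lyu et al. (2025).

**Lost sales with lead times.** We use two structural results of Morton (1969) and Zipkin (2008a,b). Following a marginal unit until the next stockout is a familiar device; see Janakiraman and Roundy (2004) and Huh et al. (2009). Huh et al. (2009), Zhang et al. (2020), Agrawal and Jia (2022), and Amiri et al. (2026) compete with the best base-stock policy. Chen et al. (2024) learn a constant order, which is nearly optimal when the lead time is large.

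**Censoring and lower bounds.** At zero lead time, Han et al. (2026) weight estimation errors by how often the optimal policy reaches each stock level, and obtain square-root regret. Lemma 4.5 is related in spirit. Our lower bound uses the van Trees argument (Gill and Levit 1995), as Besbes and Muharremoglu (2013) do for the newsvendor.

**Organization.** Section 2 gives the model and a benchmark. Section 3 states the policy, and Section 4 analyzes it. Section 5 concludes. The appendices prove the single-store results and the lower bound.

**Notation.** The constants $C<\infty$, $c>0$, and $\varrho\in(0,1)$ depend only on the bound $\Lambda$ in Assumption 2.1, and their values may vary between occurrences. A constant $C_\alpha$ may also depend on the tuning parameter $\alpha$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The store index is dropped when only one store is involved.

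## 2. Problem Formulation

Warehouse $j\in[M]$ starts with stock $W_j\ge0$. Stores $i\in[N]$ start empty, with nothing in transit. In period $t\in[T]$ the manager ships $q_{ji,t}\ge0$ on each route $(j,i)$ of an arbitrary set $\mathcal E\subseteq[M]\times[N]$, subject to $\sum_{i,t}q_{ji,t}\le W_j$. The order $q_{i,t}=\sum_jq_{ji,t}$ arrives after an integer lead time $L_i\ge0$. On-hand stock, sales, and leftovers are

$$
Y_{i,t}=I_{i,t}+q_{i,t-L_i},\qquad S_{i,t}=D_{i,t}\wedge Y_{i,t},\qquad I_{i,t+1}=Y_{i,t}-S_{i,t}.
$$

Shipments may depend on past sales and on independent randomization. A policy $\pi$ has cost

$$
J_T^\pi=\mathbb E\sum_{t=1}^T\Big[\sum_{(j,i)\in\mathcal E}c_{ji}q_{ji,t}+\sum_i\big(h_iI_{i,t+1}+b_i(D_{i,t}-Y_{i,t})^+\big)\Big],
$$

where $0\le c_{ji}\le b_i$. Let $J_T^*$ be the infimum over policies that know the demand law. Once its terminal terms are absorbed into the unit costs, the model of Lyu (2026) is the case $M=1$, $L_i=0$.

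**Assumption 2.1.**

(i) Demand vectors are i.i.d. across periods. Dependence across stores within a period is unrestricted.

(ii) The marginal law $F_i$ is supported on $[0,\bar d_i]$ and has a density between $\kappa_i$ and $K_i$ there. The manager knows $\bar d_i,\kappa_i,K_i$.

(iii) For some $\Lambda\ge1$, all $L_i\le\Lambda$ and all $h_i,b_i,\bar d_i,\kappa_i,K_i\in[1/\Lambda,\Lambda]$.

Part (iii) only fixes what the constants depend on.

Consider one store. Let $\mathcal G$ be the set of laws on $[0,\bar d]$ with density in $[\kappa/2,2K]$, and put

$$
\bar X=\bar d-\frac{h}{2K(h+b)},\qquad \beta=\frac\kappa2(\bar d-\bar X),\qquad a_G(y)=\frac{G(y)}{1-G(y)}.
$$

Then $1-G(y)\ge\beta$ for $G\in\mathcal G$ and $y\le\bar X$. The quantile $y^0=F^{-1}(b/(h+b))$ satisfies $y^0\le\bar X-c$.

For $G\in\mathcal G$ and $y\in[0,\bar X]$, take the discounted single-store problem with unlimited free supply, demand law $G$, holding cost $1$, and lost-sales penalty $a_G(y)$. Let $\pi_{G,y}$ be the limit of its smallest optimal order as the discount factor tends to one. If $y=0$, this rule never orders. If $L=0$, it is the base-stock rule with level $y$. In general it depends on the whole pipeline.

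**Proposition 2.2.** *There is a compact set of states, containing every state visited by the policy of Section 3, on which $\pi_{G,y}$ is well defined and $0\le\pi_{G,y}\le y$. Under $F$, the rule $\pi_{F,y}$ has a unique stationary law. Let $m(y)$ be its stationary mean order, and let $\rho(y)$ be the stationary mean of $I_{t+1}-a_F(y)q_t$.*

*(i) We have $m(0)=0$ and $c(y'-y)\le m(y')-m(y)\le C(y'-y)$ for $0\le y<y'\le\bar X$.*

*(ii) Every bounded nonanticipating order process started empty satisfies*

$$
\mathbb E\sum_{t=1}^T\big(I_{t+1}-a_F(y)S_t\big)\ge T\rho(y)-C.
$$

Part (ii) yields a Lagrangian benchmark. For $\mathbf y\in\prod_i[0,y_i^0]$, define the prices $p_i=b_i-h_ia_{F_i}(y_i)\in[0,b_i]$ and $\lambda_j(\mathbf p)=\max_{i:(j,i)\in\mathcal E}(p_i-c_{ji})^+$, with an empty maximum equal to zero. Set

$$
V_T=\max_{\mathbf y}\Big\{T\sum_i\big(b_i\mathbb ED_i+h_i\rho_i(y_i)\big)-\sum_jW_j\lambda_j(\mathbf p)\Big\}.
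$$

**Proposition 2.3.** $J_T^*\ge V_T-CN$.

*Proof.* A store's period cost equals $bD+h(I-a_F(y)S)-pS$. Apply Proposition 2.2(ii) to the middle term. Total sales at a store cannot exceed its total orders. Hence shipping cost minus $\sum_{i,t}p_iS_{i,t}$ is at least $\sum(c_{ji}-p_i)q_{ji,t}\ge-\sum_jW_j\lambda_j(\mathbf p)$. ∎

## 3. Reserve-and-Pace Learning

After a short pilot, a planner gradually reserves warehouse stock for individual stores. Reserved units stay at their warehouse until the store orders them. When reservation ends, each store paces its own balance over the remaining horizon. In both phases, a store has a sales target $s$ and adjusts its parameter $y$ to meet it.

### 3.1 The Recursion

The policy has one parameter $\alpha\in(0,1/4]$. The horizon is divided as follows.

- The *pilot* lasts $T_0=\lceil\alpha^{-3}\log T\rceil$ periods.
- *Reservation epochs* $k=1,\dots,k_1$ have lengths $n_k=\lceil\alpha^{-4}(1+\alpha^4)^k\rceil$. Here $k_1$ is the largest index with $T_1:=\sum_{k\le k_1}n_k\le\alpha T$.
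- A *pacing epoch* $k>k_1$ that starts with $\ell_k$ periods left has length $n_k=\lfloor\alpha^4\ell_k\rfloor$. Shipping stops once $\ell_k<\alpha^{-4}$.

If $k_1=0$ or $T_0>T/4$, the policy ships nothing. This happens only for $T\le C_\alpha$, so we ignore this case.

**Algorithm 1 (RP).**

1. **Pilot.** In each period, a store orders the smaller of $\frac34\bar d$ and the amount that raises its stock on hand and in transit to $\frac32\bar d$. The order is filled from its warehouses as far as stock allows. Let $F^0$ be the empirical distribution of demand in pilot periods with $Y_t\ge\bar d$, or zero if there are none. Let $W_j'$ be the stock left afterward.

2. **Initialization.** For a plan $\mathbf z=(z_{ji})_{(j,i)\in\mathcal E}$, write $s_i(\mathbf z)=\sum_jz_{ji}$. Define
$$
\mathcal Z=\Big\{\mathbf z\ge0:\ \sum_iz_{ji}\le W_j'/T\ \ \forall j,\quad s_i(\mathbf z)\le\bar d_i\ \ \forall i\Big\}.
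$$
Set $\mathbf z_1=0$ and $\mathbf s_1=\mathbf y_1=0$, and let each $G_{i,1}$ be uniform on $[0,\bar d_i]$.

3. **Epoch $k=1,2,\dots$**

   (a) If $k\le k_1$, reserve $(T/T_1)n_kz_{ji,k}$ further units of warehouse $j$ for store $i$.

   (b) Each store follows $\pi_{G_k,y_k}$ for $n_k$ periods, drawing on its reserved units. Let $Q_k$ be its total order and $B_{k+1}$ its remaining balance. It then computes $G_{k+1}$ as in Section 3.2.

   (c) If $k<k_1$, put $\hat p_{i,k}=b_i-h_ia_{G_{i,k}}(y_{i,k})$ and take the least-norm solution
$$
\tilde{\mathbf z}_k\in\arg\min_{\mathbf z\in\mathcal Z}\Big\{\sum(c_{ji}-\hat p_{i,k})z_{ji}+\frac{|\mathbf s(\mathbf z)-\mathbf s_k|^2}{2\alpha}\Big\}.\tag{3.1}
$$
   Set $\mathbf z_{k+1}=(1-\alpha^2)\mathbf z_k+\alpha^2\tilde{\mathbf z}_k$ and $\mathbf s_{k+1}=\mathbf s(\mathbf z_{k+1})$. If $k\ge k_1$, each store instead sets $s_{k+1}=\bar d\wedge(B_{k+1}/\ell_{k+1})$.

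   (d) Each store sets
$$
y_{k+1}=\operatorname{Proj}_{[0,\ \bar X\wedge(s_{k+1}/\alpha)]}\big(y_k+\alpha(s_k-Q_k/n_k)\big).\tag{3.2}
$$

### 3.2 Estimation from Censored Sales

Fix a level $w\in[0,\bar d]$. Among the periods of epoch $k$ with $Y_t\ge w\vee y_k$, let $\tilde F(w)$ be the fraction with $D_t<w$, or zero if there are no such periods. Sales reveal this fraction. Clip $\tilde F(w)$ to $[F^0(w)-\alpha,F^0(w)+\alpha]$ to obtain a step function $\check F$.

Next build a continuous function $H$ from left to right. It starts at $H(0)=0$, has slope $2K$ where $H<\check F$, and has slope $\kappa/2$ elsewhere. The slope switches at most once on each step of $\check F$. Finally, set

$$
G_{k+1}(w)=\operatorname{Proj}_{[1-2K(\bar d-w),\ 1-\kappa(\bar d-w)/2]}H(w).
$$

Then $G_{k+1}\in\mathcal G$. Working from left to right keeps poor estimates at high levels from affecting lower levels.

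### 3.3 Feasibility and Time Scales

Since $\pi_{G,y}\le y$, we have $Q_k\le n_ks_k/\alpha$. In a reservation epoch this is at most the amount just reserved. In a pacing epoch it is at most $\alpha^3B_k$. Total reservations at warehouse $j$ are at most $W_j'$. The policy is therefore feasible on every sample path.

The powers of $\alpha$ separate three time scales. Per epoch, $y$ contracts at rate of order $\alpha$, the plan contracts at rate of order $\alpha^3$, and epoch lengths change at rate of order $\alpha^4$. There are at most $C_\alpha\log T$ epochs. Within each phase, $n_{k+1}\le(1+2\alpha^4)n_k$. Also $T_1\ge\alpha T/3$ and $n_{k_1}\ge T/C_\alpha$.

## 4. Main Results and Regret Analysis

**Theorem 4.1.** *Under Assumption 2.1, there is $\alpha_0>0$ depending only on $\Lambda$ such that, for every $\alpha\le\alpha_0$ and $T\ge2$,*

$$
J_T^{\mathrm{RP}}-J_T^*\le C_\alpha N\log T.
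$$

*The constant does not depend on $N$, $M$, the routes, the route costs, the stocks $W_j$, or the joint demand law.*

**Theorem 4.2.** *For every $L\ge1$ there are costs and a family of smooth densities on $[0,1]$, with values in $[\frac12,\frac32]$, for which the following holds. Take $N$ independent stores with lead time $L$ and ample stock. Every policy, even one that observes demand, has worst-case regret at least $cN\log T-CN$ over this family.*

For $L=0$, a logarithmic lower bound is due to Besbes and Muharremoglu (2013).

**Remark 4.3.** These results concern fixed lead times, and our constants grow very quickly with $L$. Each store solves $O(\log T)$ single-store dynamic programs with $L$-dimensional state, and we assume these are solved exactly. The joint dynamic program is never solved.

### 4.1 High-Level Idea

We compare RP with $V_T$ at the optimal prices. The difference has three parts: the stores' losses at those prices, the loss from reserving stock under imperfect plans, and the value of reserved stock that is never used. The main step shows that every error in epoch $k$ has size $n_k^{-1/2}$. Each of the three parts is quadratic in these errors, so an epoch costs $O(1)$ per store.

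### 4.2 Analytical Setup

**Model error.** Let $\mathbb E_k$ denote expectation given the history before epoch $k$. For $L\ge1$, let $Z_t=Y_t+q_{t+1-L}$ be on-hand stock plus the next arrival. Define

$$
\omega_k=\sup_{w\le y_k}|G_k(w)-F(w)|,\qquad e_k(w)=\int_0^w|G_k-F|,
$$

$$
g_k^2=\frac1{n_k}+\omega_k^2+\frac1{n_k}\sum_{t\in\text{epoch }k}\mathbb E_k\,e_k(Z_t)^2.
$$

The last term is omitted if $L=0$. If a store's pilot order cannot be filled, all its warehouses are empty. Then $s_k=y_k=0$ for all $k$ and its estimates have no effect, so in the analysis we set $G_k=F$ for that store.

The next two lemmas are proved in the appendices.

**Lemma 4.4 (A wrong model has second-order cost).** *For every $y'\in[0,\bar X]$,*

$$
\mathbb E_k\sum_{t\in\text{epoch }k}\big(I_{t+1}-a_F(y')q_t\big)\le n_k\rho(y')+Cn_k\big(g_k^2+|y_k-y'|^2\big).
$$

*Moreover, $\xi_k:=Q_k/n_k-m(y_k)$ satisfies $\mathbb E_k\xi_k^2\le Cg_k^2$.*

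**Lemma 4.5 (Self-coverage).** *For small enough $\alpha$, there are random variables $\nu_k$ with $\mathbb E\nu_k^2\le C_\alpha/n_k$ such that*

$$
g_{k+1}\le C\alpha g_k+C|y_{k+1}-y_k|+\nu_k.
$$

**The target.** For each store and $s\ge0$, put

$$
\bar m=m(\bar X),\qquad \bar s=s\wedge\bar m,\qquad \upsilon(s)=m^{-1}(\bar s),\qquad P(s)=b-h\,a_F(\upsilon(s)).
$$

The function $P$ is continuous and nonincreasing. Let $\mathbf z^*$ be the least-norm minimizer of the convex function $\sum c_{ji}z_{ji}-\sum_i\int_0^{s_i(\mathbf z)}P_i$ subject to $\mathbf z\ge0$ and $\sum_iz_{ji}\le W_j'/T$. Put $\mathbf s^*=\mathbf s(\mathbf z^*)$, $p_i^*=P_i(s_i^*)$, and $y_i^*=\upsilon_i(s_i^*)$. These quantities are fixed once the pilot ends.

By first-order optimality, $\mathbf z^*$ also minimizes $\sum(c_{ji}-p_i^*)z_{ji}$ under the same constraints. Thus

$$
\Xi(\mathbf z):=\sum(c_{ji}-p_i^*)z_{ji}+\sum_j\frac{W_j'}T\lambda_j(\mathbf p^*)
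$$

is nonnegative on $\mathcal Z$ and vanishes at $\mathbf z^*$.

If $p_i^*<0$, this linear minimality forces $s_i^*=0$, and then $p_i^*=b_i$, a contradiction. Hence $p_i^*\ge0$, so $y_i^*\le y_i^0$ and $s_i^*\le\bar m_i-c$. In particular, $\mathbf z^*\in\mathcal Z$. With Proposition 2.2(i), this margin gives, for $s\in[0,\bar d]$ and small $\alpha$,

$$
c|s-s^*|\le|\bar s-s^*|\le|s-s^*|,\qquad |s-s^*+\alpha(P(s)-p^*)|\le(1-c\alpha)|s-s^*|.\tag{4.1}
$$

**Regret decomposition.** Let $B_i^{\rm end}$ be the final balance of store $i$. Define

$$
\mathsf{ST}=\mathbb E\sum_{i,k}h_i\sum_{t\in\text{epoch }k}\big(I_{i,t+1}-a_{F_i}(y_i^*)q_{i,t}-\rho_i(y_i^*)\big),
$$

$$
\mathsf{RES}=\frac T{T_1}\sum_{k\le k_1}n_k\,\mathbb E\,\Xi(\mathbf z_k),\qquad \mathsf{UN}=\mathbb E\sum_ip_i^*B_i^{\rm end}.
$$

Stock on hand and in transit is bounded at every store. So total orders exceed total sales by at most $CN$, and periods outside the epochs contribute at most $C_\alpha N\log T$.

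Within the epochs, write $hI-bq=h(I-a_F(y^*)q)-p^*q$. Shipping cost is at most the cost of shipping every reserved unit, and orders equal reservations minus $B^{\rm end}$. Hence the expectation of shipping cost minus $\sum p_i^*q_{i,t}$ is at most

$$
\mathsf{RES}+\mathsf{UN}-\mathbb E\sum_jW_j'\lambda_j(\mathbf p^*).
$$

Since $\sum_j(W_j-W_j')\le CNT_0$ and $\lambda_j\le\Lambda$, we obtain

$$
J_T^{\rm RP}\le V_T+\mathsf{ST}+\mathsf{RES}+\mathsf{UN}+C_\alpha N\log T.\tag{4.2}
$$

### 4.3 Step 1: Bounding the Store Gap

Let $d_k=|y_k-\upsilon(s_k)|$. Collect the stores into vectors and put

$$
\mathsf g_k=\|\mathbf g_k\|,\qquad \mathsf d_k=\|\mathbf d_k\|,\qquad \mathsf E_k=\|\mathbf s_k-\mathbf s^*\|.
$$

We prove that, for small $\alpha$ and every epoch $k$,

$$
\mathsf g_k+\mathsf d_k+\mathsf E_k\le C_\alpha\sqrt{N/n_k}.\tag{4.3}
$$

*The stores.* By Proposition 2.2(i), the map $y\mapsto\operatorname{Proj}_{[0,\bar X]}(y+\alpha(s_k-m(y)))$ is a $(1-c\alpha)$-contraction with fixed point $\upsilon(s_k)$. For small $\alpha$, the cap $\bar X\wedge(s/\alpha)$ in (3.2) equals $\bar X\wedge(\bar s/\alpha)$ and is at least $\upsilon(s)$. Also $|s_k-m(y_k)|\le Cd_k+|s_k-s^*|$. Therefore

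$$
\begin{aligned}
d_{k+1}&\le(1-c\alpha)d_k+\alpha|\xi_k|+C|\bar s_{k+1}-\bar s_k|,\\
|y_{k+1}-y_k|&\le C\alpha\big(d_k+|\xi_k|+|s_k-s^*|\big)+|\bar s_{k+1}-\bar s_k|/\alpha.
\end{aligned}\tag{4.4}
$$

*The target during reservation.* Let $\mathbf u_k=\mathbf s_k-\mathbf s^*+\alpha(\hat{\mathbf p}_k-\mathbf p^*)$ and $\tilde{\mathbf s}_k=\mathbf s(\tilde{\mathbf z}_k)$. Testing the optimality condition of (3.1) at $\mathbf z^*$ gives

$$
\alpha\,\Xi(\tilde{\mathbf z}_k)+|\tilde{\mathbf s}_k-\mathbf s^*|^2\le\langle\mathbf u_k,\tilde{\mathbf s}_k-\mathbf s^*\rangle.
$$

It follows that

$$
|\tilde{\mathbf s}_k-\mathbf s^*|\le|\mathbf u_k|,\qquad\alpha\,\Xi(\tilde{\mathbf z}_k)\le|\mathbf u_k|^2.\tag{4.5}
$$

Since $|\hat p_k-P(s_k)|\le C(\omega_k+d_k)$, inequality (4.1) gives $\|\mathbf u_k\|\le(1-c\alpha)\mathsf E_k+C\alpha(\mathsf d_k+\mathsf g_k)$. Thus, for $k<k_1$,

$$
\begin{aligned}
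\mathsf E_{k+1}&\le(1-c\alpha^3)\mathsf E_k+C\alpha^3(\mathsf d_k+\mathsf g_k),\\
\|\mathbf s_{k+1}-\mathbf s_k\|&\le C\alpha^2(\mathsf E_k+\mathsf d_k+\mathsf g_k).
\end{aligned}\tag{4.6}
$$

*The target during pacing.* Let $r_k=B_k/\ell_k$ and $\zeta_k=\bar s_k-Q_k/n_k$. Then $\bar s_k=r_k\wedge\bar m$ and $|\zeta_k|\le Cd_k+|\xi_k|$. The balance recursion reads

$$
r_{k+1}=r_k+\frac{n_k}{\ell_{k+1}}(r_k-\bar m)^++\frac{n_k}{\ell_{k+1}}\zeta_k.
$$

The sum of the first two terms, capped at $\bar m$, equals $\bar s_k$. Hence

$$
|\bar s_{k+1}-\bar s_k|\le2\alpha^4|\zeta_k|\qquad(k>k_1).\tag{4.7}
$$

*Closing the loop.* Suppose epochs $k$ and $k+1$ belong to the same phase. Lemmas 4.4 and 4.5, together with (4.4), (4.6), and (4.7), give

$$
\begin{aligned}
\mathsf g_{k+1}&\le C\alpha(\mathsf g_k+\mathsf d_k+\mathsf E_k)+C_\alpha\sqrt{N/n_k},\\
\mathsf d_{k+1}&\le(1-c\alpha)\mathsf d_k+C\alpha\mathsf g_k+C\alpha^2\mathsf E_k.
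\end{aligned}
$$

Assume (4.3) holds in the first epoch of the phase. Let $\mathsf g^*$ be the maximum of $\sqrt{n_k/N}\,\mathsf g_k$ over the phase, and define $\mathsf d^*$ and $\mathsf E^*$ likewise. Because $\sqrt{n_{k+1}/n_k}\le1+\alpha^4$, for small $\alpha$ we have

$$
\begin{aligned}
\mathsf g^*&\le C\alpha(\mathsf g^*+\mathsf d^*+\mathsf E^*)+C_\alpha,\\
\mathsf d^*&\le C\mathsf g^*+C\alpha\mathsf E^*+C_\alpha,\\
\mathsf E^*&\le C(\mathsf d^*+\mathsf g^*)+C_\alpha.
\end{aligned}
$$

During reservation, the third line follows from (4.6). During pacing, it follows by summing (4.7) and using (4.1). Indeed, $n_k\le2(1-\alpha^4/2)^{k-l}n_l$ for $k_1<l\le k$, so $\alpha^4\sum_{k_1<l<k}n_l^{-1/2}\le Cn_k^{-1/2}$.

For small $\alpha$, the last two lines give $\mathsf d^*+\mathsf E^*\le C\mathsf g^*+C_\alpha$. The first line then gives $\mathsf g^*\le C_\alpha$. So (4.3) holds throughout the phase.

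It remains to check the first epoch of each phase. For $k=1$, the errors of each store are bounded and $n_1\le C_\alpha$. Summing (4.3) over the reservation phase then gives

$$
\|\mathbf B_{k_1+1}-(T-T_1)\mathbf s^*\|\le C_\alpha\sum_{k\le k_1}\sqrt{Nn_k}\le C_\alpha\sqrt{NT}.
$$

Since $\ell_{k_1+1}=T-T_1-T_0\ge T/2$, we get $\mathsf E_{k_1+1}\le C_\alpha\sqrt{N/T}$. By (4.4) and Lemma 4.5, the same bound holds for $\mathsf d_{k_1+1}$ and $\mathsf g_{k_1+1}$. This proves (4.3).

Finally, $|y_k-y^*|\le d_k+C|s_k-s^*|$. Lemma 4.4 with $y'=y^*$ bounds each epoch's contribution to $\mathsf{ST}$ by $C_\alpha N$. Hence $\mathsf{ST}\le C_\alpha N\log T$.

### 4.4 Step 2: Bounding the Reservation Gap

The function $\Xi$ is affine, and $\Xi(0)=\sum(p_i^*-c_{ji})z_{ji}^*\le CN$. By (4.3) and (4.5),

$$
\mathbb E\,\Xi(\mathbf z_{k+1})\le(1-\alpha^2)\,\mathbb E\,\Xi(\mathbf z_k)+C_\alpha N/n_k.
$$

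Since $(1-\alpha^2)(1+2\alpha^4)<1$, we have $n_k\mathbb E\,\Xi(\mathbf z_k)\le C_\alpha N$ for all $k\le k_1$. Hence $\mathsf{RES}\le C_\alpha N\log T$.

### 4.5 Step 3: Bounding the Unused Stock

For $k>k_1$, let $O_k=(B_k-\ell_k\bar m)^+$. Then $B_{k+1}=\ell_{k+1}\bar s_k+O_k+n_k\zeta_k$, so

$$
O_{k+1}\le O_k+n_k|\zeta_k|\,\mathbf 1\{\bar s_{k+1}=\bar m\}.
$$

Because $s^*\le\bar m-c$, the indicator is at most $C|\bar s_{k+1}-s^*|\le C(|s_k-s^*|+|\zeta_k|)$. For the same reason, $O_{k_1+1}\le CT|s_{k_1+1}-s^*|^2$.

By (4.3) and Cauchy–Schwarz, $\mathbb E\sum_iO_{i,k}$ starts below $C_\alpha N$ and grows by at most $C_\alpha N$ per epoch. A store's final balance exceeds its final $O_k$ by at most $\alpha^{-4}\bar m$. Hence $\mathsf{UN}\le C_\alpha N\log T$.

Inserting the three bounds in (4.2) and applying Proposition 2.3 proves Theorem 4.1. ∎

## 5. Conclusion

With fixed lead times and bounded densities, learning to run a finite-stock network from censored sales has worst-case regret $\Theta(N\log T)$ against the exact optimum. This is the order for $N$ separate newsvendors. The proof also shows that $J_T^*$ lies within $O(N\log T)$ of the decomposed benchmark $V_T$. Two questions remain open: the best dependence on the lead time, and lead times that differ across the routes serving one store.

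## Appendix A. The Single-Store System

We take $L\ge1$ here and treat $L=0$ in Appendix B.2.

Time starts at $0$. Write $A_t$ for the arrival in period $t$, so $A_{t+L}=q_t$. Initial stock counts as an arrival, so $I_0=0$ and $Y_t=I_t+A_t$. The state is $x_t=(Y_t,A_{t+1},\dots,A_{t+L-1})$, with coordinates numbered $0,\dots,L-1$. Orders may use the information $\mathcal H_t$, which comprises past demands at all stores and independent randomization. A primed and an unprimed process always face the same demands, with a law $G\in\mathcal G$.

### A.1 Step 1: Compare Two Order Processes

Use the norm $|x|_*=\max_{l\le l'}|x^l+\dots+x^{l'}|$ on states. Since $|A_t-A_t'|\le|Y_t-Y_t'|+|Y_{t-1}-Y_{t-1}'|$,

$$
\sigma_t:=|x_t-x_t'|_*+|q_t-q_t'|\le2\sum_{j=0}^L|Y_{t+j}-Y_{t+j}'|.\tag{A.1}
$$

Let $v_j$ be the sum of the last $j+1$ entries of $(x_t,q_t)$. Unrolling the dynamics gives

$$
Y_{t+L}=\max_{0\le j\le L}\Big\{v_j-\sum_{l=1}^jD_{t+L-l}\Big\}.\tag{A.2}
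$$

Put $\epsilon_0=\beta/(2K)\le\bar d/4$. Call a process *capped* if $v_j\le(j+1)\bar d-\epsilon_0$ for all $j$ at all times. Let $\mathcal X$ be the compact set of states for which a zero order meets these bounds. An order that meets them leads to a next state in $\mathcal X$. The pilot is capped.

Define

$$
\chi_t=\mathbf 1\{D_t<Y_t\},\qquad \chi_{s,t}=\prod_{s\le l<t}\chi_l,\qquad \tau_t=\sum_{j\ge1}\chi_{t,t+j}=\chi_t(1+\tau_{t+1}).
$$

Empty products equal one. Thus $\tau_t$ counts the periods for which a marginal unit arriving at time $t$ is held. By convexity,

$$
\Theta_t:=I_{t+1}'-I_{t+1}-\chi_t(Y_t'-Y_t)\ge0.
$$

**Lemma A.1.** *Let the unprimed process be capped.*

*(i) $\mathbb E[\chi_{t,t+j}\mid\mathcal H_t]\le C\varrho^j$. In particular, $\mathbb E[\tau_t\mid\mathcal H_t]\le C$.*

*(ii) If both processes are capped, then $\mathbb E|\tau_t-\tau_t'|\le C\sum_{j\ge0}\varrho^j\|Y_{t+j}-Y_{t+j}'\|$.*

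*(iii) For any primed process, $\mathbb E\Theta_{t+L}\ge c\,\mathbb E[(Y_{t+L}-Y_{t+L}')^2\wedge1]$.*

*(iv) For any primed process,*

$$
\sum_{t<n}(I_{t+1}'-I_{t+1})+\tau_n(I_n'-I_n)=\sum_{t<n}\tau_t(A_t'-A_t)+\sum_{t<n}(1+\tau_{t+1})\Theta_t.\tag{A.3}
$$

*Proof.* Let $\epsilon=\epsilon_0/(2L+3)$.

(i) If $D_t,\dots,D_{t+L-1}\ge\bar d-\epsilon$, then (A.2) gives $Y_{t+L}\le\bar d-(L+3)\epsilon$. Hence

$$
\mathbb P(\chi_{t+L}=0\mid\mathcal H_t)\ge(\kappa\epsilon/2)^{L+1}.\tag{A.4}
$$

Apply this to successive blocks of $L+1$ periods.

(ii) Iterating the recursion for $\tau$ gives

$$
\tau_t-\tau_t'=\sum_{s\ge t}\chi_{t,s}(\chi_s-\chi_s')(1+\tau_{s+1}').
$$

Condition term $s$ on $\mathcal H_{s+1}$ and then on $\mathcal H_s$. Its expected absolute value is at most $C\,\mathbb E[\chi_{t,s}|Y_s-Y_s'|]$. Now use (i) and Cauchy–Schwarz.

(iii) Write $Y,Y'$ for the stocks at time $t+L$. Then

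$$
\mathbb E[\Theta_{t+L}\mid\mathcal H_{t+L}]=\int_Y^{Y'}(G(w)-G(Y))\,dw\ge\frac\kappa4\big(|Y-Y'|\wedge\epsilon\big)^2\,\mathbf 1\{Y\wedge Y'\le\bar d-\epsilon\}.
$$

We must remove the indicator. Condition on $\mathcal H_t$ and distinguish two cases.

Suppose some $v_j'>(j+1)\bar d-(L+2)\epsilon$. Then $Y'>\bar d-(L+2)\epsilon$ surely, while $Y\le\bar d-(L+3)\epsilon$ with probability at least $c$. So the conditional mean of $\Theta_{t+L}$ is at least $c$.

Otherwise, both $v_j$ and $v_j'$ are at most $(j+1)\bar d-(L+2)\epsilon$ for all $j$. Take a demand vector with $Y\wedge Y'>\bar d-\epsilon$, and let $j\ge1$ be the least index with $D_{t+L-j}\le\bar d-\epsilon$. In both processes, the terms of (A.2) with index below $j$ are at most $\bar d-2\epsilon$. So such an index $j\le L$ exists, and raising $D_{t+L-j}$ by $\epsilon$ lowers both $Y$ and $Y'$ by exactly $\epsilon$.

This map on demand vectors consists of $L$ translations, and it changes the density by a factor of at most $4K/\kappa$. It preserves $\psi=(Y-Y')^2\wedge1$. Therefore, for $w\ge\bar d-\epsilon$,

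$$
\mathbb E[\psi;\ Y\wedge Y'\le w+\epsilon]\le(1+4LK/\kappa)\,\mathbb E[\psi;\ Y\wedge Y'\le w].
$$

Since $Y\le(L+1)\bar d$, a bounded number of iterations removes the indicator.

(iv) Multiply $I_{t+1}'-I_{t+1}=\chi_t(I_t'-I_t+A_t'-A_t)+\Theta_t$ by $1+\tau_{t+1}$ and sum. ∎

If both processes are capped, adding (A.3) to its mirror image gives

$$
\sum_{t<n}\Theta_t\le\sum_{t<n}(\tau_t'-\tau_t)(A_t'-A_t)+(\tau_n-\tau_n')(I_n'-I_n).\tag{A.5}
$$

### A.2 Step 2: Construct the Optimal Rule and Prove That It Mixes

We use two published facts (Morton 1969; Zipkin 2008a,b). Consider the infinite-horizon problem with discount factor $\eta<1$, demand law $G$, holding cost $1$, lost-sales penalty $a>0$, and no ordering cost. Its smallest optimal order $\pi=\pi^\eta$ has the following properties on $\mathbb R_+^L$.

- **(M1) Limited sensitivity.** For $\delta>0$ and the coordinate vectors $\mathbf e_l$,
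$$
\pi(x)-\delta\le\pi(x+\delta\mathbf e_{L-1})\le\dots\le\pi(x+\delta\mathbf e_0)\le\pi(x).
$$
- **(M2) Vector base-stock bound.** If $\pi(x)>0$, the sums $v_j$ of $(x,\pi(x))$ satisfy $\mathbb P(D_0+\dots+D_j<v_j)\le a/(1+a)$ for $0\le j\le L$.

**Lemma A.2.** *Let $G\in\mathcal G$, $y\in[0,\bar X]$, and $a=a_G(y)$. Then $\pi=\pi_{G,y}=\lim_{\eta\uparrow1}\pi^\eta$ exists on $\mathcal X$ and has these properties.*

*(a) It satisfies $\pi\le y$, and the process it generates from any $x\in\mathcal X$ is capped.*

*(b) Along two trajectories with the same demands, $|x_t-x_t'|_*$ is nonincreasing and bounds $|q_t-q_t'|$.*

*(c) Under $G$, we have $\mathbb E_x\tau_L\ge a$, with equality if $\pi(x)>0$.*

*Proof.* For $y=0$, the zero rule satisfies (M1), (a), and (c), and (b) follows as below. Let $y>0$. By (M1) and (M2), the rules $\pi^\eta$ are uniformly Lipschitz and bounded. Take a locally uniform subsequential limit $\pi$. It inherits (M1) and (M2).

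(a) Here $a/(1+a)=G(y)\le1-\beta$, so (M2) with $j=0$ gives $\pi\le y$. Suppose a positive order had $v_j>(j+1)\bar d-\epsilon_0$. Then

$$
\mathbb P(D_0+\dots+D_j\ge v_j)\le\mathbb P(D_0\ge v_j-j\bar d)<2K\epsilon_0=\beta,
$$

contrary to (M2).

(b) Write $x^l=w_{l+1}-w_l$ with $w_0\le\dots\le w_L$. By (M1), $w_{L+1}:=w_L+\pi(x)$ is nondecreasing in $w=(w_0,\dots,w_L)$. The next state is represented by $((w_0+D)\wedge w_1,w_2,\dots,w_{L+1})$. These maps are monotone and commute with adding a constant to all coordinates. They therefore cannot enlarge the range of the coordinates of $w-w'$, and that range is $|x-x'|_*$.

(c) Since $S_t=I_t+A_t-I_{t+1}$, the discounted cost is a constant plus

$$
\mathbb E\sum_t\eta^t\big[(1+a-a\eta)I_{t+1}-aA_t\big].
$$

Vary $q_0$, keeping all later orders the same functions of past demands. The derivative of $I_{t+1}$ is $\chi_{L,t+1}$ almost surely for $t\ge L$. Optimality of $\pi^\eta$ gives

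$$
(1+a-a\eta)\,\mathbb E\sum_{t\ge L}\eta^{t-L}\chi_{L,t+1}\ge a,
$$

with equality if $\pi^\eta(x)>0$. Along the subsequence each indicator converges almost surely, and Lemma A.1(i) controls the tail of the series. This proves (c).

It remains to show that the limit is unique. Suppose two processes satisfy (c) with parameters $a$ and $a'$. Conditioning on $\mathcal H_t$ gives

$$
\mathbb E[(\tau_{t+L}'-\tau_{t+L})(q_t'-q_t)]\le(a'-a)\,\mathbb E[q_t'-q_t].\tag{A.6}
$$

Apply this to two subsequential limits started from the same state. By (A.5) and Lemma A.1,

$$
\sum_{t<n}\|Y_t-Y_t'\|^2\le C\|Y_{n-1}-Y_{n-1}'\|.
$$

The right side is bounded, so the series converges. Then the right side tends to zero, so the series vanishes. Hence $q_0=q_0'$. ∎

As a pointwise limit of measurable rules, $\pi_{G,y}(x)$ is measurable in $(G,y,x)$.

**Lemma A.3.** *Run $\pi_{G,y}$ under the true law $F$ from $x,x'\in\mathcal X$. Then $\mathbb E|x_t-x_t'|_*\le C\varrho^t|x-x'|_*$.*

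*Proof.* First let demand have law $G$. In (A.5), the terms with $t\ge L$ have nonpositive mean by (A.6). By Lemmas A.1(ii) and A.2(b), the remaining $L+1$ terms have mean at most $C|x-x'|_*^2$. Lemma A.1(iii) and (A.1) then give

$$
\sum_{t\ge L}\mathbb E|x_t-x_t'|_*^2\le C|x-x'|_*^2.
$$

The summands are nonincreasing. So, for a fixed $t_0\le C$, the decrement $|x-x'|_*-|x_{t_0}-x_{t_0}'|_*$ has mean at least $\frac12|x-x'|_*$.

The decrement is nonnegative on every path. Its mean under $F$ is therefore at least $(\kappa/2K)^{t_0}$ times its mean under $G$. Iterate over blocks of length $t_0$. ∎

Thus the chain has a unique stationary law on $\mathcal X$. For a $1$-Lipschitz function $f$, the quantity $\mathbb E_xf(x_t)$ varies by at most $C\varrho^t$ over $x\in\mathcal X$. In particular, $\operatorname{Var}(\sum_{t<n}q_t)\le Cn$.

### A.3 Step 3: Prove Optimality and Robustness

**Proof of Proposition 2.2(ii).** Let demand have law $F$. Let the unprimed process be capped and satisfy (c) with parameter $a$. Let the primed process be any bounded process started in $\mathcal X$. By (c), $\mathbb E[(\tau_t-a)(A_t'-A_t)]\ge0$ for $t\ge L$. So (A.3), Lemma A.1, and (A.1) give, for an integer constant $C_0$,

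$$
\mathbb E\Big[\sum_{t<n}(I_{t+1}'-aA_t')+C_0I_n'\Big]\ge\mathbb E\sum_{t<n}(I_{t+1}-aq_t)+c\sum_{t<n}\mathbb E[\sigma_t^2\wedge1]-C.
$$

Take $n=T-C_0$; smaller $T$ are trivial. Since demand is bounded,

$$
\sum_{n\le t<T}I_{t+1}'\ge C_0I_n'-C,\qquad \sum_{t<T}S_t'\le\sum_{t<n}A_t'+C.
$$

Therefore

$$
\mathbb E\sum_{t<T}(I_{t+1}'-aS_t')\ge\mathbb E\sum_{t<T}(I_{t+1}-aq_t)+c\sum_{t<T}\mathbb E[\sigma_t^2\wedge1]-C.\tag{A.7}
$$

Choose the unprimed process to be the stationary process of $\pi_{F,y}$. ∎

**Proof of Lemma 4.4.** Drop the index $k$, write $\Delta=G-F$, and let $\pi_{G,y}$ run indefinitely. Put

$$
U_j(x)=\mathbb E_x^G\tau_j,\qquad\delta_j(x)=\mathbb E_x^F\tau_j-U_j(x).
$$

The $U_j$ are bounded and $C$-Lipschitz by Lemmas A.1 and A.2(b). The next state $x_1$ is Lipschitz in $D_0$ and constant for $D_0\ge Y_0$. Conditioning on the first demand and integrating by parts against $d\Delta$ gives

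$$
\begin{aligned}
|\delta_j(x)|&\le\mathbb E^F_x|\delta_{j-1}(x_1)|+Ce(Y_0)\qquad(j\ge1),\\
|\delta_0(x)|&\le\mathbb E^F_x[\chi_0|\delta_0(x_1)|]+Ce(Y_0)+C|\Delta(Y_0)|.
\end{aligned}
$$

All further expectations are under $F$. Iterating,

$$
|\delta_L(x)|\le C\,\mathbb E_x\Big[\sum_{s<L}e(Y_s)+\sum_{s\ge L}\chi_{L,s}\big(e(Y_s)+|\Delta(Y_s)|\big)\Big].
$$

Fix $s\ge L$ and condition on $\mathcal H_{s-1}$. After a stockout, $Y_s=A_s\le y$. Otherwise $Y_s$ has density at most $K$ on $(A_s,Z_{s-1}]$. Thus

$$
\mathbb E\big[|\Delta(Y_s)|\mid\mathcal H_{s-1}\big]\le\omega+Ke(Z_{s-1}).
$$

Use $\chi_{L,s}\le\chi_{L,s-1}$, $Y_s\le Z_s$, Lemma A.1(i), and Cauchy–Schwarz. This gives $\delta_L(x)^2\le C\omega^2+C\sum_s\varrho^s\mathbb E_xe(Z_s)^2$, and hence

$$
\sum_{t<n}\mathbb E\,\delta_L(x_t)^2\le Cng^2.
$$

Now let the primed process be the stationary process of $\pi_{F,y'}$, and put $a'=a_F(y')$. We have $|a_G(y)-a'|\le C(\omega+|y-y'|)$. By Lemma A.2(c),

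$$
\mathbb E[(\tau_{t+L}-a')(q_t'-q_t)]\ge-\mathbb E\big[(|\delta_L(x_t)|+|a_G(y)-a'|)\,\sigma_t\big].
$$

Insert this in (A.3), and apply Lemma A.1(iii), (A.1), and Young's inequality. Boundary terms are absorbed because $ng^2\ge1$. The result is

$$
n\rho(y')-\mathbb E\sum_{t<n}(I_{t+1}-a'q_t)\ge c\sum_{t<n}\mathbb E\sigma_t^2-Cn\big(g^2+|y-y'|^2\big).
$$

This proves the first claim. By (A.7) with the roles exchanged, the left side is at most $C$. Therefore

$$
\frac1n\sum_{t<n}\mathbb E\sigma_t^2\le C\big(g^2+|y-y'|^2\big).\tag{A.8}
$$

For $y'=y$, the total primed order has mean $nm(y)$ and variance at most $Cn$. Together with (A.8), this proves the second claim. ∎

**Proof of Proposition 2.2(i).** Clearly $m(0)=0$. The upper bound follows from (A.8) with $G=F$ as $n\to\infty$.

For the lower bound, run the stationary processes of $\pi_{F,y}$ and $\pi_{F,y'}$, with parameters $a<a'$. Put $\Gamma_n^2=\frac1n\sum_{t<n}\|Y_t-Y_t'\|^2$. By (A.5), (A.6), and Lemma A.1(iii),

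$$
c\,\Gamma_n^2\le(a'-a)\big(m(y')-m(y)\big)+C/n.
$$

Let $E_t$ be the event that $q_t>0$ or $x_t=0$. On this event, $\mathbb E[\tau_{t+L}\mid\mathcal H_t]=a$. Indeed, if $x_t=0$ and $q_t=0$, then $\tau_{t+L}=0$, and (c) forces $a=0$.

After a stockout at time $t+L$, either one of $q_{t+1},\dots,q_{t+L}$ is positive or $x_{t+L+1}=0$. By (A.4) and stationarity, $\mathbb P(E_t)\ge c$. Hence

$$
c(a'-a)\le\mathbb E[(\tau_{t+L}'-\tau_{t+L})\mathbf 1_{E_t}].
$$

Averaging over $t<n$ and using Lemma A.1(ii) gives $a'-a\le C\Gamma_n+o(1)$. Combining the two bounds on $\Gamma_n$ yields $m(y')-m(y)\ge c(a'-a)\ge c\kappa(y'-y)$. ∎

## Appendix B. Estimation and Remaining Proofs

### B.1 Proof of Lemma 4.5

Let $L\ge1$, and write $y=y_k$ and $n=n_k$. Steps 2–4 are conditional on the history before epoch $k$.

**Step 1: The pilot and the filter.** Suppose all pilot orders are filled. If $L+1$ consecutive demands are at most $\bar d/(2L+2)$, on-hand stock in the next period is at least $\bar d$. So the pilot yields at least $cT_0$ uncensored samples, except with probability $Ce^{-cT_0}$.

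The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform error above $\alpha$ from $j$ samples by $2e^{-2j\alpha^2}$. Sum this over $j\ge cT_0$. For small $\alpha$, the event that all pilot orders are filled and $\sup|F^0-F|>\alpha$ has probability at most $C_\alpha/T$. Since $g_{k+1}\le C$, this event can be absorbed into $\nu_k$. Stores with an unfilled pilot order satisfy the lemma by our convention. We may thus assume $\sup|F^0-F|\le\alpha$.

Let $\phi=\tilde F-F$. Then $|\check F-F|\le|\phi|\wedge2\alpha$. The function $R=|H-F|$ is $2K$-Lipschitz with $R(0)=0$. Wherever $R>|\check F-F|$, the slope rule gives $R'\le-\kappa/2$ almost everywhere. So $R$ never exceeds the running supremum of $|\check F-F|$, and

$$
(R^2/2)'\le-\tfrac\kappa2R+3K|\phi|.
$$

The final projection can only reduce the error, because its interval contains $F(w)$. We conclude that

$$
\sup_{[0,w]}|G_{k+1}-F|\le2\alpha\wedge2Kw\wedge\sup_{[0,w]}|\phi|,\qquad e_{k+1}(w)\le\frac{6K}\kappa\int_0^{w\wedge\bar d}|\phi|.\tag{B.1}
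$$

**Step 2: The rule reaches level $y$ often enough.** We show that there is $t_1\le C$ such that, from every $x\in\mathcal X$,

$$
p:=\mathbb P\Big(\max_{t\le t_1}Y_t\ge y\Big)\ge cy.\tag{B.2}
$$

Density ratios are bounded, so it suffices to prove this when demand has law $G=G_k$. If some entry of $x$ is at least $y$, then $p=1$. Otherwise every arrival is at most $y$, so $Y_t\le(t+1)y$.

Put $u=G(y)$ and $a=u/(1-u)$. Then

$$
\tau_s-a=(1+a)(\chi_s-u)+\chi_s(\tau_{s+1}-a).
$$

Fix $t\in\{L,L+1\}$ and $t_1\ge L+2$. Let $\varsigma=t_1\wedge\min\{s\ge t:Y_s\ge y\}$. Iterating up to $\varsigma$ and using Lemma A.2(c) gives

$$
0\le\mathbb E\tau_t-a\le(1+a)\,\mathbb E\sum_{t\le s<\varsigma}\chi_{t,s}\big(G(Y_s)-u\big)+\mathbb E[\chi_{t,\varsigma}\tau_\varsigma].
$$

Every term of the sum is nonpositive, and the first is at most $-\frac\kappa2(y-Y_t)^+$. Since $Y_\varsigma\le(L+2)y$, we have $\mathbb E[\tau_\varsigma\mid\mathcal H_\varsigma]\le CG(Y_\varsigma)\le Cy$. Also $\mathbb E\chi_{t,\varsigma}\le p+u^{t_1-t}$ and $\mathbb E(Y_t-y)^+\le Cyp$. Therefore

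$$
\mathbb E|Y_t-y|\le Cy\big(p+u^{t_1-L-1}\big)\qquad(t=L,L+1),
$$

with $C$ independent of $t_1$.

On the other hand, $Y_{L+1}=q_1+(Y_L-D_L)^+$, and $q_1$ is $\mathcal H_L$-measurable. Integrating over $D_L\in[0,Y_L\wedge y]$ gives

$$
\mathbb E\big[|Y_{L+1}-y|\mid\mathcal H_L\big]\ge\frac\kappa8(Y_L\wedge y)^2\ge\frac\kappa8\big(y^2-2y|Y_L-y|\big).
$$

Hence $y\le C(p+u^{t_1-L-1})$. Since $u\le2Ky$ and $u\le1-\beta$, a large fixed $t_1$ gives (B.2).

**Step 3: Error below $y$.** For a fixed level $w$, the demands in periods with $Y_t\ge w$ form an initial segment of an i.i.d. sequence with law $F$, because $Y_t$ is known before $D_t$. Let $\hat F_j$ be the empirical distribution of the first $j$ terms. It is a reverse martingale in $j$, and $(\hat F_j-F)/(1-F)$ is a martingale in the level. Doob's inequality gives, for $j_0>0$,

$$
\mathbb E\sup_{j\ge j_0}|\hat F_j(w)-F(w)|^2\le\frac1{j_0},\qquad\mathbb E\sup_{j\ge j_0}\sup_{[0,y]}|\hat F_j-F|^2\le\frac{Cy}{j_0}.\tag{B.3}
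$$

Let $\psi=y\wedge\sup_{[0,y]}|\phi|$. We claim that $\mathbb E\psi^2\le C/n$. This is trivial if $y=0$ or $n\le t_1$. Otherwise, by (B.2), the number of periods with $Y_t\ge y$ dominates a binomial variable with mean at least $cyn$. It falls below half that mean with probability at most $C/(yn)$. By (B.3),

$$
\mathbb E\psi^2\le\frac{Cy}{yn}+y^2\frac C{yn}\le\frac Cn.\tag{B.4}
$$

**Step 4: Error above $y$.** Let $\mu$ be the sum of the laws of $Z_0,\dots,Z_{n-2}$, and put $\Pi(w)=\int(z-w)^+\mu(dz)$.

Fix $w\in(y,\bar d]$ and let $\iota_t=\mathbf 1\{D_t\le Z_t-w\}$. If $\iota_t=1$, then $Y_{t+1}\ge w$. So $\tilde F(w)$ uses at least $\mathcal N=\sum_{t\le n-2}\iota_t$ samples, and $\mathbb E\mathcal N\ge c\,\Pi(w)$.

The conditional mean $\mathbb E[\iota_s\mid\mathcal H_s]=F(Z_s-w)$ is $C$-Lipschitz in the state. Lemma A.3 therefore gives $\operatorname{Cov}(\iota_t,\iota_s)\le C\varrho^{s-t}\,\mathbb E\iota_t$ for $s>t$. Hence $\operatorname{Var}\mathcal N\le C\,\mathbb E\mathcal N$. By Chebyshev's inequality and (B.3),

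$$
\mathbb E\phi(w)^2\le\frac2{\mathbb E\mathcal N}+\mathbb P\big(\mathcal N<\tfrac12\mathbb E\mathcal N\big)\le\frac C{\Pi(w)}.
$$

Put $\Psi(z)=\int_0^z\Pi^{-1/2}$. Note that $\int_0^y|\phi|\le C\psi$. So (B.1), (B.4), and Minkowski's inequality give

$$
\mathbb E\,e_{k+1}(z)^2\le C/n+C\Psi(z)^2.
$$

Let $\bar z\le C$ be the top of the support of $\mu$. Since $-\Pi'(z)=\mu((z,\infty))$, Tonelli's theorem yields

$$
\int\Psi^2d\mu=\int_0^{\bar z}\Pi(w)^{-1/2}\int_w^{\bar z}2\Pi(z)^{-1/2}\big(-\Pi'(z)\big)\,dz\,dw=4\bar z.
$$

This identity holds whatever the tail of $\mu$ looks like.

Define $[f]_k^2=\frac1{n_k}\sum_t\int f^2\,d\operatorname{Law}(Z_t)$. The sum runs over epoch $k$, and the laws are conditional on the history before that epoch. The last period contributes at most $C/n_k$ to $[e_{k+1}]_k^2$, so we have shown

$$
\mathbb E_k[e_{k+1}]_k^2\le C/n_k.\tag{B.5}
$$

**Step 5: Transfer to the next epoch.** Let $Z'$ have the stationary law of $Z_t$ under $\pi_{F,y_k}$. Apply (A.8) with $y'=y_k$ to epochs $l=k$ and $l=k+1$. Since $|Z_t-Z_t'|\le\sigma_t$, every $\theta$-Lipschitz function $f$ satisfies

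$$
\big|[f]_l-\|f(Z')\|\big|\le C\theta\big(g_l+|y_l-y_k|\big).
$$

This compares laws and holds for all such $f$ at once. We may therefore take $f=e_{k+1}$, which is $2\alpha$-Lipschitz by (B.1). Then

$$
[e_{k+1}]_{k+1}\le[e_{k+1}]_k+C\alpha\big(g_k+g_{k+1}+|y_{k+1}-y_k|\big).
$$

Also $\omega_{k+1}\le C\psi+2K|y_{k+1}-y_k|$ by (B.1). Substitute both bounds in

$$
g_{k+1}\le n_{k+1}^{-1/2}+\omega_{k+1}+[e_{k+1}]_{k+1}
$$

and absorb $C\alpha g_{k+1}$ on the left. The lemma follows from (B.4), (B.5), and $n_{k+1}\ge n_k/C_\alpha$. ∎

### B.2 Stores with Zero Lead Time

Here the state is $I\in[0,\frac32\bar d]$ and $\pi_{G,y}(I)=(y-I)^+\le y$. The function $m(y)=\mathbb E[D\wedge y]$ has slope in $[\beta,1]$.

Given $Y_t$, the mean of $I_{t+1}-a_F(y)S_t$ is $Y_t-(1+a_F(y))m(Y_t)$. This is a convex function of $Y_t$ with a Lipschitz derivative that vanishes at $y$. Its minimum is $\rho(y)$. This proves Proposition 2.2.

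Under the rule, $Y_t=y$ after a time with an exponential tail, and total orders and sales differ by at most $C$. This proves Lemma 4.4. Every period has $Y_t\ge y$, so (B.1) and (B.3) prove Lemma 4.5. ∎

### B.3 Proof of Theorem 4.2

Use one warehouse with stock $NT$ and zero route costs. Set $h=1$ and $b=u/(1-u)$, where $u=8^{-(L+1)}/(L+1)!$. Fix a smooth function $\varphi$ on $[0,1]$ with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on $[0,\frac14]$. Let

$$
f_\theta=1+(\theta-1)\varphi,\qquad\theta\in[\tfrac12,\tfrac32].
$$

Draw $\theta$ independently for each store from a smooth prior that vanishes at the endpoints and has finite Fisher information. For a given store, the other stores' demands are then independent randomization. It suffices to bound that store's contribution.

Let $\pi_1$ be a limit rule on $\mathbb R_+^L$ from the proof of Lemma A.2, for the uniform law and $y=u$. By (M2), it keeps stock on hand and in transit at most $\frac18$ when started empty. Define $\pi_\theta(x)=\pi_1(\theta x)/\theta$.

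Under $f_\theta$ and from the empty state, $\pi_\theta$ keeps stock at most $\frac14$, where the density is the constant $\theta$. Its process is therefore a rescaled copy of the process of $\pi_1$. It is feasible and capped, and it satisfies (c) with $a=b$. By Lemma A.3 and Proposition 2.2(i), its orders satisfy $\mathbb Eq_t\ge c$ for $t\ge C$.

Take this as the unprimed process and the learner as the primed one. Let $\epsilon_t^2=\mathbb E[\sigma_t^2\wedge1]$, where the expectation includes the prior. By (A.7), the learner's average cost at this store exceeds that of $\pi_\theta$ by at least $c\sum_{t<T}\epsilon_t^2-C$.

Fix $t$ and put $\psi(\theta)=\pi_\theta(x_t')$. By (M1), $\pi_\theta$ is $C$-Lipschitz, so

$$
\|q_t'\wedge1-\psi\|\le C\epsilon_t,\qquad\mathbb E\psi\ge\mathbb Eq_t-C\epsilon_t.
$$

For fixed data, $\theta\psi(\theta)=\pi_1(\theta x_t')$ is Lipschitz and nonincreasing in $\theta$. Hence $-\partial_\theta\psi\ge\psi/\theta\ge\frac23\psi$ almost everywhere.

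Let $\mathcal S$ be the $\theta$-derivative of the log joint density of $\theta$ and the first $t$ demands. Then $\mathbb E\mathcal S^2\le C(t+1)$. Integration by parts in $\theta$ gives

$$
\mathbb E[(q_t'\wedge1-\psi)\,\mathcal S]=\mathbb E\,\partial_\theta\psi.
$$

By Cauchy–Schwarz, $c-C\epsilon_t\le C\epsilon_t\sqrt{t+1}$ for $t\ge C$. Thus $\epsilon_t^2\ge c/(t+1)$.

Sum over periods and stores. Since $J_T^*$ is at most the total cost of the rules $\pi_\theta$, the average regret under the prior is at least $cN\log T-CN$. The worst-case regret is at least as large. ∎
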